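# Large p Small n Data: Minimax Estimation of the Constant in the Generalized Hotelling's Theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large p small n data, Nested covariance matrices, Minimax lower bounds, Inference for the mean.

**AMS Subject Classification:** 62H15, 62H12, 62C20.

## Abstract

The Generalized Hotelling's Theorem of Secchi, Stamm and Vantini involves the unknown constant $\tau=\lim p\operatorname{tr}\Sigma_p^2/(\operatorname{tr}\Sigma_p)^2$. We determine how well $\tau$ can be estimated from a normal sample of fixed size $n\ge3$ as $p\to\infty$. Suppose that the covariance matrices are nested, that the normalized traces of $\Sigma_p$ and $\Sigma_p^2$ converge at a prescribed polynomial rate, and that the normalized largest eigenvalue is eventually bounded by a known regular function $\Lambda(p)=o(\sqrt p)$. If $\Lambda\to\infty$, the asymptotic minimax relative squared error is $4/\{(n-2)(n+1)N(p)\}$, where $N(p)$ counts the iterations of $x\mapsto x/\Lambda(x)^2$ that reduce $p$ to a constant. The risk has order $1/\log p$ for bounded eigenvalues and $1/\log\log p$ for polynomially growing ones. Consistency is impossible without nesting, and also without the eigenvalue bound. We also identify the limiting maximin power for testing the mean over non-nested matrices with bounded spectrum, and show that it is exceeded on the nested classes.

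## 1 Introduction

Modern instruments record a great many variables on each sample unit, while the units themselves often remain expensive. For such data it is natural to keep the sample size $n$ fixed and to let the number $p$ of components diverge. Nuisance parameters then become a serious matter, since they cannot be removed by a law of large numbers in $n$.

Secchi, Stamm and Vantini (2011, 2013), building on Srivastava (2007), studied Hotelling's statistic with a Moore–Penrose inverse in this regime. Their limit law for $pT^2/(n-1)$ is $\tau\chi^2(n-1)$, where $\tau$ is the limiting ratio of $\operatorname{tr}\Sigma_p^2/p$ to $(\operatorname{tr}\Sigma_p/p)^2$. Their confidence regions and tests therefore require $\tau$, but the estimator they propose is consistent only as $n\to\infty$. They also observe that $p$ may diverge in two ways. Components may be appended one after another, so that the covariance matrices are *nested*, or the successive models may be unrelated. Their theorem treats the two cases alike. We refer throughout to the numbering of the 2011 report.

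The same nuisance parameter appears in the tests of Bai and Saranadasa (1996) and Chen and Qin (2010), where $n\to\infty$. Li (2022) keeps $n$ fixed. Noting that $\operatorname{tr}\Sigma_p^2$ cannot be consistently estimated in his setting, he obtains a $t$ test with $n(n-1)/2-1$ degrees of freedom. Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017) determine, up to constants, the sample sizes needed to estimate spectral moments. Blanchard and Fermanian (2021) give separation rates for the mean, also up to constants. None of these results exploits nesting.

A different line of work concerns the variance of partial sums of a single sequence. Peligrad and Shao (1994) estimate it by logarithmic averaging, a device familiar from the almost sure central limit theorem. Müller (2007) shows that consistent estimators of it are necessarily fragile. Our estimator borrows the idea of averaging over widely separated scales.

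We show that the two ways of letting $p$ diverge are statistically different. Without nesting, the sample is worth $\nu=(n-2)(n+1)/2$ degrees of freedom for $\tau$. With nesting, under the conditions of Theorem 1, it is worth $\nu N(p)$, where $N(p)\to\infty$ depends on the growth allowed to the largest eigenvalue. Three observations thus suffice for consistency. The main part of the work is the lower bound, which shows that no estimator does better. It rests on a nested factor model in which a very long run of components reveals only one small random matrix.

Section 2 states and proves the minimax theorems, using three lemmas proved in Appendices A–C. Section 3 draws the consequences for confidence regions and tests for the mean. Section 4 discusses the scope of the results.

## 2 Minimax Risk for the Constant

Fix $n\ge3$ and put
$$m=n-1,\qquad \nu=\frac{m(m+1)}2-1=\frac{(n-2)(n+1)}2 .$$
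We use the following assumptions.

*(i)* $\mathbf X_1,\dots,\mathbf X_n$ are iid $N_p(\mu_p,\Sigma_p)$, with $\mu_p$ and the positive definite matrix $\Sigma_p$ unknown.

*(ii)* The limits $\sigma_1=\lim\operatorname{tr}\Sigma_p/p$ and $\sigma_2=\lim\operatorname{tr}\Sigma_p^2/p$ exist in $(0,\infty)$.

*(iii)* For every $q$, $\Sigma_q$ is the leading $q\times q$ block of $\Sigma_{q+1}$.

Assumption (ii) is assumption (iv) of Secchi et al. The target is $\tau=\sigma_2/\sigma_1^2\ge1$.

**Definition 1.** A *gauge* is a nondecreasing function $\Lambda:(0,\infty)\to[1,\infty)$ such that $x/\Lambda(x)^2$ is nondecreasing and unbounded. For $h>0$ put
$$\psi_h(x)=\frac{x}{\max\{4,h\Lambda(x)^2\}},\qquad N_h(p)=\#\{i\ge0:\psi_h^{\,i}(p)\ge1\},\qquad N=N_1,$$
where $\psi_h^{\,i}$ is the $i$th iterate.

The map $\psi_h$ is continuous, nondecreasing and unbounded. Hence $N_h(p)\to\infty$, while $N_h(p)\le1+\log_4p$.

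Fix $\delta\in(0,1/4)$. Let $\mathcal C(\Lambda,q_*)$ be the class of sequences satisfying (ii), (iii) and, for all $q\ge q_*$,
$$\Big|\frac{\operatorname{tr}\Sigma_q}{q\sigma_1}-1\Big|\le q^{-\delta},\qquad \Big|\frac{\operatorname{tr}\Sigma_q^2}{q\sigma_2}-1\Big|\le q^{-\delta},\qquad \lambda_{\max}(\Sigma_q)\le\sigma_1\Lambda(q).\tag{1}$$
Define
$$R_p(\Lambda,q_*)=\inf_{\hat\tau}\ \sup_{\mu_p\in\mathbb R^p,\ \mathcal C(\Lambda,q_*)}E\Big(\frac{\hat\tau}{\tau}-1\Big)^2,$$
where the infimum is over all estimators based on the sample in (i).

**Theorem 1 (Nested covariance matrices).** *Assume (i), and let $\Lambda$ be a gauge.*

*(a) If $\Lambda(x)\to\infty$, then $\limsup_pN(p)R_p(\Lambda,q_*)\le2/\nu$ for every $q_*$, and*
$$\lim_{q_*\to\infty}\ \liminf_{p\to\infty}\ N(p)\,R_p(\Lambda,q_*)=\frac2\nu .$$

*(b) If $\Lambda\equiv B>1$ and $q_*$ is large enough, then $R_p(\Lambda,q_*)$ has exact order $1/\log p$. Moreover, given $\varepsilon>0$, if $B$ and then $q_*$ are large enough, all limit points of $\nu R_p(\Lambda,q_*)\log p/(4\log B)$ lie in $[1-\varepsilon,1+\varepsilon]$.*

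Part (a) gives, for example, the following risks.

| $\Lambda(x)$ for large $x$ | asymptotic minimax risk |
|---|---|
| $(\log x)^a$, $a>0$ | $4a\log\log p\,/\,(\nu\log p)$ |
| $x^\gamma$, $0<\gamma<1/2$ | $2\log\{1/(1-2\gamma)\}\,/\,(\nu\log\log p)$ |
| $\sqrt{x/\log x}$ | $2/(\nu\log^*p)$, with $\log^*$ the iterated logarithm |

Neither nesting nor the eigenvalue bound can be dropped. Let $\mathcal U_p(B)$ be the set of positive definite $p\times p$ matrices with $\lambda_{\max}(\Sigma)\le B\operatorname{tr}\Sigma/p$. Let $R_p'(B)$ be the minimax relative squared error for $\tau_p=p\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2$ over $\mu_p\in\mathbb R^p$ and $\Sigma\in\mathcal U_p(B)$.

**Theorem 2 (Necessity of the assumptions).** *Assume (i).*

*(a) Both $\liminf_pR'_p(B)$ and $\limsup_pR'_p(B)$ tend to $2/(\nu+2)$ as $B\to\infty$.*

*(b) No sequence of estimators is consistent for $\tau$ at every sequence satisfying (ii) and (iii), even if $\mu_p=0$ is known.*

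### 2.1 The estimator

Let $Y$ be the $m\times p$ matrix of Helmert contrasts of the sample. Its rows are iid $N_p(0,\Sigma_p)$ and independent of $\overline{\mathbf X}$, and $Y'Y=mS$, where $S$ is the sample covariance matrix. Let $A_q$ be the $m\times m$ Gram matrix of the rows of $Y$, restricted to the first $q$ components. Writing $M^\circ$ for the traceless part of a square matrix $M$, put
$$\hat\sigma_1=\frac{\operatorname{tr}S}{p},\qquad \hat\sigma_2(q)=\frac{\|A_q^\circ\|_F^2}{2\nu q}.$$
The pair $\hat\sigma_1,\hat\sigma_2(p)$ is the one in formula (3) of Secchi et al. We average the second estimator over scales:
$$\hat\sigma_{2,h}=\frac1{N_h(p)}\sum_{i=0}^{N_h(p)-1}\hat\sigma_2\big(\lfloor\psi_h^{\,i}(p)\rfloor\big),\qquad \hat\tau_h=\frac{\hat\sigma_{2,h}}{\hat\sigma_1^2}.$$

**Lemma 3.** *Assume (i). Let $\Lambda$ be a gauge and $h>0$.*

*(a) Uniformly on $\mathcal C(\Lambda,q_*)$, both $E(\hat\sigma_{2,h}/\sigma_2-1)^2$ and $E(\hat\tau_h/\tau-1)^2$ are at most $\{2(1+22/h)/\nu+o(1)\}/N_h(p)$.*

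*(b) If (ii) and (iii) hold and $\lambda_{\max}(\Sigma_q)=O(\Lambda(q))$, then $\hat\tau_h\to\tau$ in probability.*

*(c) Uniformly on $\mathcal U_p(B)$, the estimator $\frac{\nu}{\nu+2}\hat\sigma_2(p)/\hat\sigma_1^2$ of $\tau_p$ has risk at most $2/(\nu+2)+o(1)$.*

### 2.2 The least favorable covariance matrices

Fix $\bar\eta>0$ and $L\ge1$, and put $\rho=\min\{1,1/(16\bar\eta^2)\}$. Take breakpoints $a_1\ge1/\rho$ and $a_{k+1}\ge4a_k$. We allow $a_2=\infty$, in which case only the block $k=1$ is present and $G_2=0$ below. Define
$$G_k(x)=\int_0^x\min\{1,(y/a_k-1)_+\}\,dy,\qquad F_k=G_k-G_{k+1},$$
$$r_k=\lceil\rho a_k\rceil,\qquad b_{kj}=\sqrt{r_kF_k(j)}-\sqrt{r_kF_k(j-1)} .$$
Then $\sum_kF_k=G_1$, and $G_k(x)=x-3a_k/2$ for $x\ge2a_k$. Each $F_k$ is nondecreasing, with $F_k(x)\le\min\{x,2a_{k+1}\}$.

Let $\xi_{kj}\sim N_{r_k}(0,I)$ be independent. For $0<\eta\le\bar\eta$ and $\zeta_k\in[0,2L]$, define a nested sequence by its entries
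$$\Sigma_{ij}=d_j1_{\{i=j\}}+\eta\sum_k\sqrt{b_{ki}b_{kj}}\,\frac{\xi_{ki}'\xi_{kj}}{r_k},\qquad d_j=1-\eta\sum_kb_{kj}+\sum_k\frac{\zeta_kb_{kj}}{\sqrt{r_k}}.\tag{2}$$

Block $k$ consists of $r_k$ latent factors and contributes about $\eta^2F_k(q)$ to $\operatorname{tr}\Sigma_q^2$. Its eigenvalues grow like $\sqrt{q/a_k}$, so the block can remain in use until they reach $\Lambda(q)$. The variables $\zeta_k$ conceal the information carried by traces.

**Lemma 4.** *The following statements hold simultaneously for all the above values of $\eta$ and $(\zeta_k)$.*

*(a) Every $d_j$ is at least $1/2$, so every $\Sigma_q$ is positive definite.*

*(b) With probability at least $1-\varepsilon_1(q_*)$, for all $q\ge q_*$,*
$$|\operatorname{tr}\Sigma_q-q|+|\operatorname{tr}\Sigma_q^2-q-\eta^2G_1(q)|\le q^{1-\delta}/2.$$

*(c) With probability at least $1-\varepsilon_2(a_1)$, for all $q$,*
$$\lambda_{\max}(\Sigma_q)\le1+4L/\sqrt{r_1}+16\eta\Big\{1+\max_k\sqrt{F_k(q)/r_k}\Big\}.$$

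*The functions $\varepsilon_1,\varepsilon_2$ vanish at infinity and depend only on $\delta,\bar\eta,L$.*

We now put a prior on $\eta$ and $(\zeta_k)$. The *sine law* on $[x_0,x_0+2\ell]$ has density $\ell^{-1}\sin^2\{\pi(x-x_0)/(2\ell)\}$. Its Fisher information for location is $\pi^2/\ell^2$.

**Lemma 5.** *Let $\theta=\log\eta$ have the sine law on $[\theta_0,\theta_0+2\ell]\subset(-\infty,\log\bar\eta]$, and let each $\zeta_k$ have the sine law on $[0,2L]$, with $\theta$, the $\zeta_k$ and the $\xi_{kj}$ independent. Given these variables, let $Y$ have $m$ iid $N_p(0,\Sigma_p)$ rows. For $c>0$ put $t=1+ce^{2\theta}$ and $w_0=2ce^{2\theta_0}/(1+ce^{2\theta_0})$, and let $K=\#\{k:a_k<p\}$. Then every estimator $\hat t$ based on $Y$, randomized or not, satisfies*
$$E\Big(\frac{\hat t}{t}-1\Big)^2\ge\frac{w_0^2}{KJ+(2+\pi/\ell)^2},\qquad J=J_m(r_1)+\frac{2\pi^2\bar\eta^2}{mL^2},$$
*where $J_m(r)$ depends only on $m$ and $r$, and $J_m(r)\to2\nu$ as $r\to\infty$.*

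### 2.3 Proofs of the theorems

*Proof of Theorem 1.*

**Step 1: if $\Lambda\to\infty$, then $N_h\sim N$ for every $h$.** Let $h<h'$ and $c=h'/h$. We have $\psi_h/c\le\psi_{h'}\le\psi_h$, so $N_{h'}\le N_h$. Since $\psi_h(x)/x$ is nonincreasing, induction gives $\psi_{h'}^{\,M}\ge\psi_h^{\,M}/c^M$.

Choose $y_M\ge1$ with $h\Lambda(y_M)^2\ge c^M$. Then $\psi_{h'}^{\,M}(x)\ge\psi_h^{\,M+1}(x)$ whenever $\psi_h^{\,M}(x)\ge y_M$. At most $1+\log_4y_M$ iterates lie in $[1,y_M)$. By monotonicity, $N_{h'}\ge\frac M{M+1}N_h-O(1)$. Since $M$ is arbitrary, the claim follows.

**Step 2: upper bounds.** For (a), use Lemma 3(a) and Step 1, and let $h\to\infty$. For (b), use Lemma 3(a) with a large fixed $h$, together with
$$N_h(p)\sim\frac{\log p}{\log\max\{4,hB^2\}}.\tag{3}$$

**Step 3: removing the mean.** Suppose $\lambda_{\max}(\Sigma_p)\le\lambda$, and draw $\mu_p$ from $N_p(0,(\lambda I-\Sigma_p)/n)$. Then $\overline{\mathbf X}\sim N_p(0,\lambda I/n)$, independently of $Y$ and whatever $\Sigma_p$ is. Every estimator therefore yields a randomized estimator based on $Y$ alone, whose risk at each such $\Sigma_p$ is at most the original supremum over $\mu_p$.

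**Step 4: lower bounds.** Fix $\eta_0>0$ and $h>0$, and put $\bar\eta=2\eta_0$. Take $a_1$ large enough that $4L/\sqrt{r_1}\le\bar\eta$, and choose $a_{k+1}$ with $\psi_h(a_{k+1})=a_k$. Then $a_{k+1}\ge4a_k$ and $K\le N_h(p)$.

With $y=\min\{q,a_{k+1}\}$ we have $F_k(q)\le2y$ and $\psi_h(y)\le a_k$. Hence $F_k(q)/r_k\le(2/\rho)\max\{4,h\Lambda(q)^2\}$, and the bound of Lemma 4(c) is at most
$$1+17\bar\eta+16\bar\eta\sqrt{2/\rho}\,\max\{2,\sqrt h\,\Lambda(q)\}.\tag{4}$$
This is at most $\Lambda(q)$ in each of two cases.

1. $\eta_0$ is arbitrary, $h$ solves $16\bar\eta\sqrt{2h/\rho}=1/2$, and $\Lambda(q)\ge B_0:=2(1+17\bar\eta+32\bar\eta\sqrt{2/\rho})$.
2. $\Lambda\equiv B>1$, $h=B^{-2}$, and $\bar\eta\le\min\{1/4,(B-1)/63\}$.

Suppose that one of these cases applies for all large $q$, and let $q_*$ be large. By Lemma 4, outside an event of probability at most $\varepsilon_0=\varepsilon_1(q_*)+\varepsilon_2(a_1)$, the sequence (2) belongs to $\mathcal C(\Lambda,q_*)$, with $\sigma_1=1$ and $\tau=1+\eta^2$.

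Apply Lemma 5 with $c=1$, $\theta_0=\log\eta_0$ and $\ell=u/\sqrt{N_h(p)}$, where $u$ is fixed. Clipping an estimator to the range of $t$ does not increase its loss, and it bounds the loss by $(e^{4\ell}-1)^2=(16+o(1))u^2/N_h(p)$. Using this bound on the exceptional event, and Step 3 with $\lambda=\Lambda(p)$ on its complement, we obtain
$$\liminf_pN_h(p)R_p(\Lambda,q_*)\ge\frac{w_0^2}{J+\pi^2/u^2}-16\varepsilon_0u^2 .$$
Choose $L$ and $u$ large, then $a_1$, then $q_*$. Since $R_p$ is nondecreasing in $q_*$, this gives
$$\lim_{q_*\to\infty}\liminf_pN_h(p)R_p(\Lambda,q_*)\ge\frac2\nu\Big(\frac{\eta_0^2}{1+\eta_0^2}\Big)^2.\tag{5}$$

For (a), use case 1 and Step 1, and let $\eta_0\to\infty$. For the order in (b), use case 2 and (3). For the constant in (b), use case 1 with $\eta_0$ large, followed by (3), noting that $h$ and $B_0$ depend only on $\eta_0$. ∎

*Proof of Theorem 2.* (a) The upper bound is Lemma 3(c). For the lower bound, take $a_1=p/2$ and $a_2=\infty$, so that $K=1$ and $F_1(p)=G_1(p)=p/4$. Fix $\theta_0,\ell,L$, and put $\bar\eta=e^{\theta_0+2\ell}$.

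By Lemma 4, on events of probability tending to one, $\lambda_{\max}(\Sigma_p)$ is bounded, $\Sigma_p\in\mathcal U_p(B)$ for some $B=B(\bar\eta)$, and $\tau_p/(1+\eta^2/4)\to1$ uniformly. Clip the estimator and apply Step 3 and Lemma 5 with $c=1/4$. This yields
$$\liminf_pR_p'(B)\ge\frac{w_0^2}{2\nu+2\pi^2\bar\eta^2/(mL^2)+(2+\pi/\ell)^2}.$$
Let $L\to\infty$, and then $\ell,\theta_0\to\infty$. The right side tends to $4/(2\nu+4)$.

(b) Take $a_1$ large and fixed, and $a_2=\infty$. By Lemma 4(b), the sequence (2) almost surely satisfies (ii) and (iii), with $\tau=1+\eta^2$. Apply Lemma 5 to the whole sample, with $n$ in place of $m$ and a fixed prior. Since $K\le1$, the Bayes risk stays bounded away from zero. A consistent estimator, once clipped, would have Bayes risk tending to zero by dominated convergence. ∎

**Remarks about Theorems 1 and 2**

1. The matrices (2) have all eigenvalues at least $1/2$. Thus Theorem 1(b) remains true under the two-sided eigenvalue condition (iv′) of Secchi et al.
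2. Without nesting, their estimator cannot be improved beyond the shrinkage factor $\nu/(\nu+2)$, in the limiting minimax sense of Theorem 2(a).

## 3 Consequences for Inference on the Mean

### 3.1 A Generalized Hotelling's Theorem with estimated constant

Let $T^2=n(\overline{\mathbf X}-\mu_p)'S^+(\overline{\mathbf X}-\mu_p)$.

**Corollary 6.** *Assume (i)–(iii), and $\lambda_{\max}(\Sigma_p)=O(\Lambda(p))$ for a known gauge $\Lambda$. Then, for every $h>0$, as $p\to\infty$,*
$$\frac{p\,T^2}{(n-1)\hat\tau_h}\xrightarrow{\mathscr D}\chi^2(n-1).$$
*If $\hat\tau_h$ is replaced by $\hat\sigma_2(p)/\hat\sigma_1^2$, the limit is $(n-1)F(n-1,\nu)$.*

*Proof.* Put $z=\sqrt n(\overline{\mathbf X}-\mu_p)$. Then $T^2=m|A_p^{-1}Yz|^2$, and given $Y$ the vector $Yz$ is $N_m(0,Y\Sigma_pY')$. We have $\operatorname{tr}\Sigma_p^4\le\lambda_{\max}(\Sigma_p)^2\operatorname{tr}\Sigma_p^2=o(p^2)$. By Chebyshev's inequality, $A_p/p\to\sigma_1I$ and $Y\Sigma_pY'/p\to\sigma_2I$ in probability. Hence the conditional law of $pT^2/m$ given $Y$ converges in probability to that of $\tau\chi^2(m)$.

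The first claim now follows from Lemma 3(b). For the second, write $A_p=\sum_j\lambda_jg_jg_j'$, where the $\lambda_j$ are the eigenvalues of $\Sigma_p$ and the $g_j$ are iid $N_m(0,I)$. By Lindeberg's theorem, $A_p^\circ/\sqrt{2\operatorname{tr}\Sigma_p^2}$ tends to a standard normal vector in the $\nu$-dimensional space of traceless symmetric matrices. Therefore $\hat\sigma_2(p)/\sigma_2$ tends to $\chi^2(\nu)/\nu$, and the conditional convergence above supplies the independence. ∎

**Remarks about Corollary 6**

1. With $\hat\tau_h$, the confidence regions of Secchi et al. have $p$-asymptotically exact coverage and a consistently estimated radius. Theorem 1 bounds the precision of any estimate of that radius. With the single-scale estimator and $n=3$, a nominal 5% chi-square test has limiting size $1/(1+\log20)\approx25\%$.
2. Some eigenvalue condition is needed even when $\tau$ is known. Appendix B of the 2011 report uses $\operatorname{tr}\Sigma_p^4=o(p^2)$, which does not follow from (ii). For $\Sigma_p=\operatorname{diag}(1+\sqrt p,1,\dots,1)$ and $n=2$, the argument above gives the limit $(1+Z^2)\chi^2(1)$ for $pT^2$, with $Z$ an independent standard normal variable, rather than $2\chi^2(1)$.

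### 3.2 Power with and without nesting

Consider $H_0:\mu_p=0$, and measure alternatives by
$$\Delta(\mu,\Sigma)=|\mu|^2\sqrt{\frac{n(n-1)}{2\operatorname{tr}\Sigma^2}} .$$
Let $\mathbb X$ be the $n\times p$ matrix with first row $\sqrt n\,\overline{\mathbf X}'$ and remaining rows $Y$. Put
$$D=\sqrt{\frac{n-1}n}\,\big(n|\overline{\mathbf X}|^2-\operatorname{tr}S\big),\qquad Q=\|(\mathbb X\mathbb X')^\circ\|_F^2-D^2,\qquad \nu'=\frac{n(n+1)}2-2 .$$
The statistic $D$ is a multiple of the numerator of Bai and Saranadasa (1996).

Fix $\alpha\in(0,1)$ and $\Delta>0$, and consider sequences of tests whose maximal size on $\mathcal U_p(B)$ has upper limit at most $\alpha$. Let $\beta(B)$ be the supremum, over such sequences, of the upper limit of the minimal power on $\{\Sigma\in\mathcal U_p(B),\ \Delta(\mu,\Sigma)\ge\Delta\}$.

**Theorem 7.** *Assume (i).*

*(a) As $B\to\infty$, $\beta(B)$ decreases to $P\{t(\nu',\Delta)>t_\alpha(\nu')\}$, where $t(\nu',\Delta)$ is a noncentral $t$ variable. For every $B$, the test that rejects when $D/\sqrt{Q/\nu'}>t_\alpha(\nu')$ has limiting size $\alpha$ and this limiting minimal power.*

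*(b) On every class $\mathcal C(\Lambda,q_*)$, the test that rejects when $D/\sqrt{2p\,\hat\sigma_{2,h}}>z_\alpha$ has limiting size $\alpha$ and limiting minimal power $\Phi(\Delta-z_\alpha)$ over $\Delta(\mu_p,\Sigma_p)\ge\Delta$.*

The power in (b) is that of the same test with $\operatorname{tr}\Sigma_p^2$ known. For $n=3$, the test of Li (2022), which does not require normality, has two degrees of freedom. Under normality the maximin test has four, and nesting makes the number infinite in the limit.

*Proof.* **The two tests.** Write $\mathbb X=\mathbb X_0+ev'$, where $e$ is the first coordinate vector, $v=\sqrt n\mu_p$, and $\mathbb X_0$ has iid $N_p(0,\Sigma_p)$ rows. The statistic $D$ is the coordinate of $(\mathbb X\mathbb X')^\circ$ along the unit vector proportional to $(ee')^\circ$. The statistic $Q$ is the sum of squares of the other $\nu'$ coordinates.

Take any sequence of parameters in the classes considered, and write $\Delta_p=\Delta(\mu_p,\Sigma_p)$. Then $\lambda_{\max}(\Sigma_p)=o(\|\Sigma_p\|_F)$. After division by $\sqrt{2\operatorname{tr}\Sigma_p^2}$, the three parts of $(\mathbb X\mathbb X')^\circ$ behave as follows.

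- The term $(\mathbb X_0\mathbb X_0')^\circ$ tends to a standard normal vector, as in Corollary 6.
- The term $|v|^2(ee')^\circ$ adds $\Delta_p$ to the coordinate $D$.
- The cross terms are $o_P(\sqrt{\Delta_p})$, because $E|\mathbb X_0v|^2\le n\lambda_{\max}(\Sigma_p)|v|^2$.

Pass to subsequences along which $\Delta_p$ converges in $[0,\infty]$. This proves the claims on both tests, with Lemma 3(a) used for (b).

**The bound in (a).** The function $\beta(B)$ is nonincreasing; call its limit $\beta$. Fix $\Delta'>\Delta$, put $d=\Delta'\sqrt{2n/(n-1)}$, and choose $\eta_0$ with $\Delta'\eta_0/\sqrt{4+\eta_0^2}>\Delta$.

Use (2) with $a_1=p/2$, $a_2=\infty$ and $\bar\eta=L$. Now $\eta\in[\eta_0,L]$ and $\zeta\in[0,2L]$ are nonrandom, and we drop the index $k=1$. Under the alternative, draw the $v_j$ independently from $N(0,\eta d\,b_j/\sqrt r)$. Then $|v|^2$ has mean $\eta d\sqrt p/2$ and bounded variance. By Lemma 4, with probability tending to one, $\Sigma_p\in\mathcal U_p(B)$ for some $B=B(L)$ and, under the alternative, $\Delta_p>\Delta$.

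The factor representation in Appendix C shows that the columns of $\mathbb X$ are conditionally independent $N_n(0,I+b_jM/\sqrt r)$, where
$$M=\eta\{\sqrt r(W-I)+\kappa\,ee'\}+\zeta I,\qquad rW\sim Wishart_n(I,r),$$
with $\kappa=0$ under the null and $\kappa=d$ under the alternative. The conditional law given $M$ does not involve $(\eta,\zeta,\kappa)$. Each test of the data therefore induces a test based on $M$.

As $r\to\infty$, $\sqrt r(W-I)$ converges in total variation to the symmetric Gaussian matrix $H$ with density proportional to $e^{-\operatorname{tr}H^2/4}$ (Bubeck et al., 2016). By weak compactness of the set of tests, there is a test $g_L$ with
$$Eg_L(\eta H+\zeta I)\le\alpha,\qquad Eg_L\{\eta(H+d\,ee')+\zeta I\}\ge\beta-1/L$$
for all $\eta\in[\eta_0,L]$ and $\zeta\in[0,2L]$.

A weak limit $g$ as $L\to\infty$ has level $\alpha$ and power at least $\beta$ for all $\eta\ge\eta_0$ and $\zeta\ge0$. A weak limit of $g(kM+k^2I)$ as $k\to\infty$ has these properties for all $\eta>0$ and $\zeta\in\mathbb R$.

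In orthonormal coordinates this is a normal linear model with unknown variance $2\eta^2$. One coordinate has standardized mean $0$ or $\Delta'$, the trace coordinate has arbitrary mean, and $\nu'$ coordinates have mean zero. By the Hunt–Stein theorem, the one-sided $t$ test is maximin in this model (Lehmann and Romano, 2005, Section 8.5). Thus $\beta\le P\{t(\nu',\Delta')>t_\alpha(\nu')\}$, and we let $\Delta'\downarrow\Delta$. ∎

## 4 Discussion

Along a nested sequence, the existence of the limits in (ii) carries statistical information. Every initial segment of the data says something about the same constant, and segments at sufficiently separated scales are nearly uncorrelated. Theorem 1 counts these scales and shows that nothing more can be extracted. The gain is slow: even with bounded eigenvalues, halving the minimax risk requires roughly squaring $p$ when the eigenvalue bound is large.

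The results assume normality, and the estimator needs the ordering of the components and a gauge. Stronger structure, such as stationarity, is not covered by the lower bounds. For a fixed bound $B$ we have obtained the order of the risk, but its constant only as $B\to\infty$.

## A Proof of Lemma 3

Here and in Appendix B we use *moment equivalence*: for polynomials of degree at most four in independent normal variables, all $L^s$ norms with $1\le s<\infty$ are equivalent, with constants independent of the number of variables (Janson, 1997, Chapters 5 and 6).

**Covariances.** Write $A_q=ZP_qZ'$, where $Z$ is a standard normal $m\times p$ matrix, $P_q=\Sigma_p^{1/2}\Pi_q\Sigma_p^{1/2}$, and $\Pi_q$ projects on the first $q$ components. The matrices $P_q$ and $\Sigma_q$ have the same nonzero eigenvalues.

Let $E_1,\dots,E_\nu$ be an orthonormal basis of the traceless symmetric $m\times m$ matrices. By orthogonal invariance, $\sum_lE_l^2=(\nu/m)I$. The coordinates of $A_q^\circ$ are centered Gaussian quadratic forms with matrices $E_l\otimes P_q$. In particular, $E\hat\sigma_2(q)=\operatorname{tr}\Sigma_q^2/q$.

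For centered Gaussian quadratic forms $x,y$ with matrices $U,V$, the cumulant formula gives
$$\operatorname{Cov}(x^2,y^2)=8(\operatorname{tr}UV)^2+32\operatorname{tr}U^2V^2+16\operatorname{tr}(UV)^2\le8(\operatorname{tr}UV)^2+48\operatorname{tr}U^2V^2 .$$
Sum over the coordinates and use $12/m\le6$. For $q\le q'$ this gives
$$\operatorname{Cov}\{\hat\sigma_2(q),\hat\sigma_2(q')\}\le\frac2\nu\frac{(\operatorname{tr}P_qP_{q'})^2}{qq'}+6\,\frac{\operatorname{tr}\Sigma_q^2}{q}\,\frac{\lambda_{\max}(\Sigma_{q'})^2}{q'},\tag{6}$$
where $\operatorname{tr}P_qP_{q'}\le\lambda_{\max}(\Sigma_{q'})\operatorname{tr}\Sigma_q$.

**Part (a).** By scale invariance take $\sigma_1=1$, so that $\sigma_2=\tau\ge1$. Put $N=N_h(p)$, $x_i=\psi_h^{\,i}(p)$ and $p_i=\lfloor x_i\rfloor$. Then
$$\frac{\Lambda(p_i)^2}{p_i}\le\frac{2}{hx_{i+1}},\qquad \frac{\Lambda(p_i)^2}{p_i}\le C4^{-(N-i)}.$$
The second bound follows from the first when $i\le N-2$, and from $\Lambda(x)^2/x\le\Lambda(1)^2$ when $i=N-1$.

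Consider first the indices with $p_i\ge q_*$. For $i<j$,
$$\frac{(\operatorname{tr}P_{p_j}P_{p_i})^2}{p_ip_j}\le\frac{4p_j\Lambda(p_i)^2}{p_i}\le\frac8h\,4^{-(j-i-1)} .$$
The sum over all ordered pairs $i\ne j$ is at most $22N/h$. For $i=j$ the same ratio equals $\tau^2\{1+O(p_i^{-\delta})\}$, and $\sum_ip_i^{-\delta}=O(1)$. The last term of (6) sums to $O(\tau)$, because $\sum_i(N-i)4^{-(N-i)}=O(1)$.

The sum of these $\hat\sigma_2(p_i)-\tau$ therefore has mean $O(\tau)$ and variance at most $\tau^2\{2(1+22/h)N/\nu+O(1)\}$.

Only $O(1)$ indices have $p_i<q_*$. For each of them $E\hat\sigma_2(p_i)\le\operatorname{tr}\Sigma_{q_*}^2\le2\tau q_*$, so the $L^2$ norm is $O(\tau)$ by moment equivalence. This proves the bound for $\hat\sigma_{2,h}$.

Next let $\chi=\operatorname{tr}S/\operatorname{tr}\Sigma_p$ and $f=m\operatorname{tr}\Sigma_p/\lambda_{\max}(\Sigma_p)$. Since $\Lambda(p)\le\Lambda(1)\sqrt p$, we have $f\ge c\sqrt p$. Moreover, $E\chi=1$ and $\operatorname{Var}\chi\le2/f$. Concavity of the logarithm gives
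$$Ee^{-s\chi}\le(1+2s/f)^{-f/2},\qquad s>0,$$
so each negative moment of $\chi$ is bounded for large $p$. Hölder's inequality and moment equivalence give $\|\hat\sigma_1^{-2}-1\|_4=O(p^{-\delta})$ and $\|\hat\sigma_{2,h}/\tau\|_4=O(1)$. Dividing by $\hat\sigma_1^2$ thus changes the $L^2$ norm of the relative error by $O(p^{-\delta})=o(N^{-1/2})$.

**Part (b).** The same estimates, with constants depending on the sequence, give $\operatorname{Var}\hat\sigma_{2,h}=O(1/N)$. The bias is an average of the null sequence $\operatorname{tr}\Sigma_q^2/q-\sigma_2$ over $N\to\infty$ distinct integers, so it vanishes. Finally, $\hat\sigma_1\to\sigma_1$ in probability.

**Part (c).** By (6), $p\hat\sigma_2(p)/\operatorname{tr}\Sigma_p^2$ has mean one and variance at most $2/\nu+6B^2/p$. Multiplying it by $\nu/(\nu+2)$ gives mean squared error at most $2/(\nu+2)+o(1)$. The denominator is handled as in part (a). ∎

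## B Proof of Lemma 4

**Part (a).** The derivative $F_k'$ takes values in $[0,1]$ and vanishes outside $[a_k,2a_{k+1}]$. On $[a_k,2a_k]$ we have $F_k(x)=(x-a_k)^2/(2a_k)$, and beyond this interval $F_k\ge a_k/2$. In both ranges $(F_k')^2\le2F_k/a_k$. Hence
$$0\le b_{kj}\le\sqrt{r_k/(2a_k)}\le\sqrt\rho\le1 .$$
Blocks $k\ne k'$ of equal parity involve disjoint sets of components, because $a_{k+2}\ge4a_{k+1}$. Therefore $\eta\sum_kb_{kj}\le2\bar\eta\sqrt\rho\le1/2$, which proves (a).

We also record that $\sum_{j\le q}b_{kj}=\sqrt{r_kF_k(q)}$ and
$$\sum_k\sqrt{F_k(q)}\le4\sqrt q .\tag{7}$$
Indeed, the last block with $a_k<q$ contributes at most $\sqrt q$. Each earlier block contributes at most $\sqrt{2a_{k+1}}$, and these terms decrease geometrically.

**Part (b).** Let $V_k$ be the $q\times r_k$ matrix with rows $\sqrt{b_{kj}/r_k}\,\xi_{kj}'$. Put
$$\Omega=\sum_kV_kV_k'-\operatorname{diag}\Big(\sum_kb_{kj}\Big).$$
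Then $\Sigma_q=I+\eta\Omega+\Theta$, where $\Theta$ is diagonal with entries in $[0,4L]$. By (7), $\operatorname{tr}\Theta\le8L\sqrt q$, and so $\|\Theta\|_F=O(q^{1/4})$.

The matrix $\Omega$ is centered and does not involve $\eta$ or $(\zeta_k)$. Its entries satisfy
$$E\Omega_{ij}^2=(1+1_{\{i=j\}})\sum_k\frac{b_{ki}b_{kj}}{r_k}.$$
By (7), $E\|\Omega\|_F^2=G_1(q)+O(\sqrt q)$ and $\operatorname{Var}(\operatorname{tr}\Omega)=O(\sqrt q)$.

The gradient of $\|\Omega\|_F^2$ with respect to $V_k$ is $4\Omega V_k$. The Gaussian Poincaré inequality, $\operatorname{Var}f\le E|\nabla f|^2$, gives
$$\operatorname{Var}\|\Omega\|_F^2\le16\,E\Big[\|\Omega\|_F^2\sum_k\frac{\|V_k\|_F^2}{r_k}\Big]=O(q^{3/2}).$$
The last step uses the Cauchy–Schwarz inequality and moment equivalence, since the two factors have means $O(q)$ and $O(\sqrt q)$.

Fix $\delta<\delta'<1/4$. Markov's inequality with a high moment shows that
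$$|\operatorname{tr}\Omega|+\big|\|\Omega\|_F^2-G_1(q)\big|\le q^{1-\delta'}$$
except with probability $O(q^{-2})$. On this event, $\operatorname{tr}\Sigma_q=q+O(q^{1-\delta'})$ and
$$\operatorname{tr}\Sigma_q^2=\|I+\eta\Omega\|_F^2+O(q^{3/4})=q+\eta^2G_1(q)+O(q^{1-\delta'}).$$
No constant depends on the breakpoints. A union bound over $q\ge q_*$ proves (b).

**Part (c).** For a standard normal $q\times r$ matrix $\Xi$, the Chevet–Gordon inequality states that $E\|\operatorname{diag}(c)\Xi\|\le|c|_2+|c|_\infty\sqrt r$ (Gordon, 1985). Put $s=\sqrt{F_k(q)/r_k}$. Then $E\|V_k\|\le\sqrt s+1$. Since $\|V_k\|$ is $r_k^{-1/2}$-Lipschitz in the $\xi_{kj}$, Gaussian concentration gives
$$P\{\|V_k\|>2\sqrt s+2\}\le\exp\Big\{-\tfrac12\Big(\sqrt{r_kF_k(q)}+r_k\Big)\Big\}.$$

It suffices to consider $a_k<q\le2a_{k+1}+1$. Before this range $V_k=0$, and after it $V_k$ only gains zero rows.

- If $q\le2a_k$, then $r_k\ge\rho q/2$.
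- Otherwise, $y=\min\{q,a_{k+1}\}\ge\max\{2a_k,q/3\}$, and $F_k(q)\ge y-3a_k/2\ge q/12$.

Each $q$ lies in at most two such ranges. The total failure probability is thus at most $2\sum_{q>a_1}e^{-c\sqrt q}$, with $c>0$ depending only on $\rho$.

Outside the failure event, $\|V_k\|^2\le8(s+1)$ for all $k$ and $q$. Splitting the blocks by parity gives $\|\sum_kV_kV_k'\|\le2\max_k\|V_k\|^2$. Since $d_j\le1+4L/\sqrt{r_1}$, part (c) follows. ∎

## C Proof of Lemma 5

**Factor representation.** Let $Z_k$ be independent standard normal $r_k\times m$ matrices, and let $\epsilon_j$ be independent $N_m(0,I)$ vectors. The columns of $Y$ can be realized as
$$\sqrt{d_j}\,\epsilon_j+\sum_k\sqrt{\eta b_{kj}/r_k}\;Z_k'\xi_{kj}.$$
Put $W_k=Z_k'Z_k/r_k$, and integrate out the $\xi_{kj}$ instead of the $Z_k$. Given $\eta$, $(\zeta_k)$ and $(Z_k)$, the columns are independent with laws
$$N_m\Big(0,\ I+\sum_k\frac{b_{kj}}{\sqrt{r_k}}M_k\Big),\qquad M_k=\eta\sqrt{r_k}(W_k-I)+\zeta_kI .$$
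These laws involve $\eta$ only through $M_1,\dots,M_K$. Every estimator based on $Y$ is therefore a randomized estimator based on these $K$ matrices, which are independent given $\eta$.

**Information in one block.** Drop the index $k$, and write $W=v(I+U/\sqrt r)$, where $v=\operatorname{tr}W/m$ and $U$ is traceless. The Wishart density factorizes, so $v$ and $U$ are independent. We have $\operatorname{Var}v=2/(mr)$, and $U$ has density proportional to $\det(I+U/\sqrt r)^{(r-m-1)/2}$ on $\{I+U/\sqrt r>0\}$.

The matrix $M$ is a parameter-free function of the triple
$$\big(v,\ \ \eta U,\ \ \eta\sqrt r(v-1)+\zeta\big),$$
so we may assume that the triple is observed. For $r\ge m+5$ its density is continuously differentiable in $\theta$, and its score has mean zero.

The law of $v$ does not depend on $\theta$. Given $v$, the third coordinate is a location family, whose average information is
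$$\eta^2E\{r(v-1)^2\}\frac{\pi^2}{L^2}\le\frac{2\pi^2\bar\eta^2}{mL^2}.$$
The second coordinate is a scale family in dimension $\nu$. Using $\operatorname{tr}U=0$, its score is
$$-\nu+\frac{r-m-1}{2r}\operatorname{tr}\{U^2(I+U/\sqrt r)^{-1}\}.\tag{8}$$

As $r\to\infty$, the central limit theorem shows that $\operatorname{tr}U^2/2$ tends to $\chi^2(\nu)$. Hence (8) tends in law to $\chi^2(\nu)-\nu$. The absolute value of (8) is at most $\nu+\|U\|_F^2\,v\operatorname{tr}W^{-1}$. Each fixed moment of this bound stays bounded for large $r$, since $v\sim\chi^2(mr)/(mr)$ and each diagonal entry of $W^{-1}$ has the law of $r/\chi^2(r-m+1)$. The variance of (8) therefore tends to $2\nu$.

Let $J_m(r)$ be the supremum of these variances over all $r'\ge r$, with $J_m(r)=\infty$ for $r<m+5$. The $K$ triples then carry Fisher information at most $KJ$.

**The risk bound.** We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Clip $\hat t$ to the range of $t$. Put $\mathcal E=\hat t/t-1$ and $w=\partial_\theta\log t\in[w_0,2]$, so that $\partial_\theta\mathcal E=-w(\mathcal E+1)$.

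Let $\mathcal S$ be the $\theta$-derivative of the logarithm of the joint density of $\theta$ and the triples. The prior vanishes at its endpoints, so $E(\mathcal E\mathcal S)=E\{w(\mathcal E+1)\}$. Consequently,
$$w_0\le Ew=E\{\mathcal E(\mathcal S-w)\}.$$
The likelihood score is orthogonal to every function of $\theta$, and the prior score has $L^2$ norm $\pi/\ell$. Thus $E(\mathcal S-w)^2\le KJ+(2+\pi/\ell)^2$. The Cauchy–Schwarz inequality completes the proof. ∎
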